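# Minimax regret and minimax cost on random planning problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who will not attach probabilities to scenarios often has to choose between minimising the worst cost and minimising the worst regret. We ask which rule has the lower expected cost when the entries of the cost matrix are independent and identically distributed. The existing evidence, mostly from simulation, favours regret. For uniform costs we give an exact formula, and for uniform or exponential costs we prove that minimax regret is strictly better at every problem size. However, these are boundary cases. If the density behaves like $c^{a-1}$ near the lowest possible cost, then with many decisions minimax regret is better exactly when $a\le1$. With normal costs and many scenarios it is worse as soon as there are four decisions, while median and mean regret remain better than minimax cost. For every bounded density in our model, a small step from cost towards regret is an improvement.

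## 1. Introduction

Long-term investment decisions are often made from a table giving the cost of each possible decision in each of several scenarios. When there is no agreement on how likely the scenarios are, two rules are commonly used. The minimax cost rule of Wald (1950) chooses the decision whose largest cost is smallest. The minimax regret rule of Savage (1951) does the same after subtracting, in each scenario, the lowest cost available there.

The rules have mainly been compared through the axioms they satisfy, as in Milnor (1954) and Stoye (2011). But a planner who is content with either form of caution will also want to know which is cheaper in a typical problem. Anderson and Zachary (2022) look at this with two scenarios, three decisions and six independent costs uniform on $[0,1]$. Minimax cost then has expected cost $12/35\approx0.3429$. For minimax regret they regard an exact analysis as very hard, and obtain $0.3286$ by simulation. They also introduce mean and median regret, the latter as a way to reduce gaming.

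Testing decision rules on random tables goes back at least to Thorngate (1980). Galeazzi and Franke (2017) establish an evolutionary advantage for regret in random symmetric games with two actions, and the simulations of Galeazzi and Galeazzi (2021) also give some support to regret while finding Wald's rule at a disadvantage. We know of no analytic comparison for tables of general size.

In this paper we ask whether the advantage of minimax regret belongs to the rule, to the size of the experiment, or to the distribution used. With uniform costs the advantage holds at every size, and the simulated value above is exactly $23/70$. The distribution, on the other hand, is decisive. If each cost is the sum of two uniform variables, then minimax cost is the better rule once there are enough decisions.

Section 2 sets up the model, and Section 3 solves the uniform case. Section 4 gives comparisons that hold at every size. Sections 5 and 6 show how the comparison can be reversed with many decisions or many scenarios.

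## 2. Framework

The scenarios are $S=\{1,\dots,s\}$ and the decisions are $D=\{1,\dots,m\}$, with $s,m\ge2$. The costs $C_i(x)$ are independent copies of a variable $C$ with distribution function $F$, mean $\bar c$ and finite variance. We write $\bar F=1-F$. We assume that $C$ has a density $f$ which is positive and continuous on an open interval $I$ and zero elsewhere.

### Benchmarks and partial regret

As in the generalised regret of Anderson and Zachary, we take a symmetric function $r$, the *benchmark*, and form the *scores*
$$Z_i(x)=C_i(x)-r\big(C_i(1),\dots,C_i(m)\big).$$
The rule chooses the decision $\hat x$ minimising $\max_iZ_i(x)$. Scores within a scenario are almost surely distinct, and equal scores in different scenarios are ordered by scenario number. Put $\bar C(x)=s^{-1}\sum_iC_i(x)$. The expected cost of the rule is
$$V(r)=\mathbb E\,\bar C(\hat x).$$
Minimising $\bar C$ directly would of course be best by this measure. Our concern is the choice amongst minimax rules.

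For $0\le\lambda\le1$ we write $V_\lambda$ for the expected cost when $r$ is $\lambda$ times the minimum. Thus $V_0$ belongs to minimax cost and $V_1$ to minimax regret. The intermediate rules are the adjustable regret rules of Lan (2021). By symmetry, $V_\lambda$ is also the expected cost under any fixed probabilities on the scenarios.

### Minimax as elimination

For $K\subseteq D$ with $|K|=k\ge2$, let $Z_i(x)$ be the largest score of any decision in $K$. We call $x$ the *worst* member of $K$, and set
$$G(K)=C_i(x)-\frac1{k-1}\sum_{y\in K\setminus\{x\}}C_i(y).$$
Let $D_m=D$, and obtain $D_{k-1}$ from $D_k$ by removing its worst member, so that $D_1=\{\hat x\}$. On average, only the scenario responsible for each removal matters.

**Lemma 1.** *For any benchmark,*
$$s\big(\bar c-V(r)\big)=\sum_{k=2}^m\frac{\mathbb E\,G(D_k)}k=\sum_{k=2}^m(-1)^k\binom mk\frac{k-1}k\,\mathbb E\,G(\{1,\dots,k\}).$$

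*Proof.* Define $\bar G(K)$ in the same way as $G(K)$, with $\bar C$ in place of $C_i$. Let $K$ be either a fixed set or $D_k$. Consider the event that $K$ equals a given set $A$ and that its largest score is at a given position $(i,x)$. For $j\ne i$, permuting the costs $C_j(y)$, $y\in A$, does not change the benchmark. The corresponding scores all stay below $Z_i(x)$, so the event is unchanged too. Thus scenario $j$ contributes zero to the expectation of $\bar G(K)$ on this event, and $s\,\mathbb E\bar G(K)=\mathbb EG(K)$.

Passing from $D_k$ to $D_{k-1}$ lowers the average of $\bar C$ by $\bar G(D_k)/k$. Summing over $k$ gives the first expression.

For the second, inclusion–exclusion gives
$$\bar C(\hat x)=\sum_{\emptyset\ne K\subseteq D}(-1)^{|K|+1}\,\bar C(\text{worst member of }K).$$
For a fixed set of size $k$, the last factor has expectation $\bar c+\frac{k-1}k\mathbb E\bar G(K)$, read as $\bar c$ if $k=1$. The signs sum to one, and the result follows. ∎

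With two decisions, $G(D)\le\max_i|C_i(1)-C_i(2)|$, and minimax regret attains this bound. Hence for $m=2$ no benchmark improves on the usual regret, whatever $F$ and $s$ may be.

## 3. Minimax rules with uniform costs

For uniform costs the regrets have a simple description, which leads to an exact formula.

**Theorem 1.** *Suppose that the costs are uniform on $[0,1]$, and let*
$$p_k(t)=t^k+\frac{k\,(t^{k-1}-t^m)}{m-k+1}.$$
*Then*
$$V_0=\frac{s+1}{2s}\prod_{k=1}^m\frac{ks}{ks+1},$$
$$V_1=\frac12-\frac12\sum_{k=2}^m(-1)^k(k-1)\binom mk\int_0^1\big(p_k(t)-t^m\big)\,p_k(t)^{s-1}\,dt.$$

*Proof.* The minimax cost $M$ has mean $\int_0^1(1-t^s)^m\,dt=\prod_k ks/(ks+1)$. Given $M$, the other $s-1$ costs of the chosen decision are uniform on $[0,M]$. This gives $V_0$.

The $m+1$ spacings formed by $m$ uniform points in $[0,1]$ are exchangeable. Hence the $m-1$ positive regrets in a scenario have the same joint distribution as the $m-1$ smallest points. We may therefore generate the regrets by taking independent uniform variables $U_1,\dots,U_m$ and *replacing the largest by zero*.

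Put $b=\int_t^1v^{m-k}\,dv$. The first $k$ regrets are at most $t$ when either $U_1,\dots,U_k\le t$, or exactly one of these exceeds $t$ and is the largest of all $m$. This has probability $t^k+kt^{k-1}b=p_k(t)$.

Now fix $U_1=t$, and require that it is not replaced and that regrets $2,\dots,k$ are at most $t$. There are two ways in which this can happen.

- With probability $t^{k-1}(1-t^{m-k})$, all of $U_2,\dots,U_k$ are below $t$ and some later variable is above $t$. Regrets $2,\dots,k$ then fall short of $t$ by $t/2$ on average.
- With probability $(k-1)t^{k-2}b$, one of $U_2,\dots,U_k$ is replaced and the others are below $t$. The average shortfall is then $kt/(2(k-1))$.

Weighting the shortfalls by their probabilities gives $(p_k(t)-t^m)/2$. Within a scenario, differences of regrets equal differences of costs. There are $sk$ positions for the largest score, so
$$\mathbb E\,G(\{1,\dots,k\})=\frac{sk}2\int_0^1(p_k(t)-t^m)\,p_k(t)^{s-1}\,dt,$$
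and Lemma 1 completes the proof. ∎

**Example 1.** With $s=2$ and $m=3$ we have $p_2=t+t^2-t^3$ and $p_3=3t^2-2t^3$. The two integrals are $23/105$ and $11/70$, so
$$V_1=\frac12-\frac12\Big(\frac{23}{35}-\frac{11}{35}\Big)=\frac{23}{70}=0.32857\ldots,$$
in agreement with the simulation. The table includes some other small cases.

| $(s,m)$ | $(2,2)$ | $(2,3)$ | $(2,4)$ | $(3,2)$ | $(3,3)$ |
|---|---|---|---|---|---|
| $V_0$ | $2/5$ | $12/35$ | $32/105$ | $3/7$ | $27/70$ |
| $V_1$ | $23/60$ | $23/70$ | $1111/3780$ | $43/105$ | $207/560$ |

## 4. Comparing the rules on problems of any size

The sign of $V_1-V_0$ is not apparent from an alternating sum. To find it we increase $\lambda$ continuously and examine the points at which the chosen decision changes.

Set aside the two costs $C_1(1)$ and $C_2(2)$, and let $\mu_i$ be the smallest remaining cost in scenario $i$. Given $\lambda$ and $t$, define thresholds $u_i=t+\lambda\mu_i$, and put
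$$\Delta_1=u_1-C_1(2),\qquad\Delta_2=u_2-C_2(1).$$
Let $\mathcal E=\mathcal E(\lambda,t)$ be the event that the $2s-2$ remaining costs of decisions 1 and 2 are all below their thresholds, while every decision $z\ge3$ has $C_i(z)>u_i$ for some $i$.

**Lemma 2.** *For $0\le\lambda_0<\lambda_1\le1$,*
$$V_{\lambda_1}-V_{\lambda_0}=(s-1)m(m-1)\int_{\lambda_0}^{\lambda_1}J(\lambda)\,d\lambda,$$
*where*
$$J(\lambda)=\int_{\mathbb R}\mathbb E\big[(\mu_1-\mu_2)^+f(u_1)f(u_2)\,(\Delta_1-\Delta_2)\,\mathbf 1_{\mathcal E}\big]\,dt.$$

*Proof.* Each score is a linear function of $\lambda$. Almost surely, lines from the same scenario are parallel and distinct, and the lines of two scenario minima meet only at $\lambda=1$. A cost that is not the minimum of its scenario has a density given all the other costs. Hence almost surely no three lines meet at a point with $0<\lambda<1$. The choice at $\lambda_0$ and at $\lambda_1$ is also almost surely unique; at $\lambda=1$ this uses the fact that two decisions cannot both have maximum regret zero.

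So the choice changes a bounded number of times, and each change involves exactly two decisions whose largest scores lie in two different scenarios. By symmetry the $m(m-1)s(s-1)$ possible types of change contribute equally.

Let $\mathcal T$ be the event that, at some $\lambda\in(\lambda_0,\lambda_1)$, decision 1 takes over from decision 2, with their largest scores in scenarios 1 and 2 respectively. Then $C_1(2)<C_1(1)$ and $C_2(1)<C_2(2)$, so the $\mu_i$ are the true scenario minima. Writing $t$ for the common score, $\mathcal T$ is described by the conditions
$$\mu_1>\mu_2,\qquad C_1(1)=u_1,\qquad C_2(2)=u_2,\qquad\mathcal E(\lambda,t).$$
Exchanging $C_i(1)$ and $C_i(2)$ for any $i\ge3$ preserves $\mathcal T$, so these scenarios contribute nothing to the expected change in cost. Therefore
$$V_{\lambda_1}-V_{\lambda_0}=(s-1)m(m-1)\,\mathbb E[(\Delta_1-\Delta_2)\mathbf 1_{\mathcal T}].\tag{1}$$
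Finally we change variables from $(C_1(1),C_2(2))$ to $(\lambda,t)$, with Jacobian $\mu_1-\mu_2$. ∎

A first consequence is that a little regret always helps.

**Theorem 2.** *If $f$ is bounded, then for any $s$ and $m$ we have $V_\lambda<V_0$ for all sufficiently small $\lambda>0$.*

*Proof.* Taking $u_2$ as the variable of integration, we have
$$J(\lambda)=\mathbb E[(\mu_1-\mu_2)^+f(u_1)(\Delta_1-\Delta_2)\mathbf 1_{\mathcal E}],\qquad u_i=C_2(2)+\lambda(\mu_i-\mu_2).$$
Since $f$ is bounded and the variance is finite, dominated convergence gives $J(\lambda)\to J(0)$. It remains to show that $J(0)<0$.

At $\lambda=0$ all thresholds equal $t$, and $\Delta_1-\Delta_2=Y-X$, where $X=C_1(2)$ and $Y=C_2(1)$. By exchanging the labels 1 and 2 of both scenarios and decisions, we may replace $(\mu_1-\mu_2)^+$ by $(\mu_1-\mu_2)/2$.

Given $\mathcal E$ and the other costs, $X$ and $Y$ are independent, each distributed as $C$ given $C<t$. Moreover $\mu_1$ is a non-decreasing, non-constant function of $X$, and likewise $\mu_2$ of $Y$. Hence, conditionally,
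$$\mathbb E[(\mu_1-\mu_2)(Y-X)]=-\operatorname{Cov}(\mu_1,X)-\operatorname{Cov}(\mu_2,Y)<0.\qquad∎$$

To go further, fix $\lambda$ and $t$, and condition on $\mu_1$, $\mu_2$ and all the costs in scenarios $3,\dots,s$. We call these data *admissible* if $\mu_1>\mu_2$, if $\mu_i<u_i\in I$ for $i=1,2$, and if decisions 1 and 2 are below their thresholds in scenarios $3,\dots,s$. Other data contribute nothing to $J$. Write
$$M(\mu,u)=\mathbb E[C\mid\mu<C<u],$$
$$w_i=u_i-\mu_i,\qquad\delta_i=u_i-M(\mu_i,u_i),\qquad q_i=\frac{F(u_i)-F(\mu_i)}{\bar F(\mu_i)}.$$
For $z\ge3$ let $\rho_z=1$ if $C_i(z)\le u_i$ for all $i\ge3$, and $\rho_z=0$ otherwise. Put
$$A_z=\frac{q_1(1-\rho_zq_2)}{1-\rho_zq_1q_2},\qquad B_z=\frac{q_2(1-\rho_zq_1)}{1-\rho_zq_1q_2}.$$

In each of scenarios $i=1,2$ the minimum is equally likely to be held by any of $m-1$ decisions. The other $m-2$ costs are independent, each below $u_i$ with probability $q_i$. This gives the following table, in which $z,z'\ge3$. The *weight* is the probability that the stated case and $\mathcal E$ both occur, divided by the positive constant $(m-1)^{-2}\prod_z(1-\rho_zq_1q_2)$.

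| Holder of $\mu_1$ | Holder of $\mu_2$ | Weight | Mean of $\Delta_1-\Delta_2$ |
|---|---|---|---|
| $2$ | $1$ | $1$ | $w_1-w_2$ |
| $z$ | $1$ | $A_z$ | $\delta_1-w_2$ |
| $2$ | $z$ | $B_z$ | $w_1-\delta_2$ |
| $z$ | $z'\ne z$ | $A_zB_{z'}$ | $\delta_1-\delta_2$ |
| $z$ | $z$ | $(1-\rho_z)q_1q_2$ | $\delta_1-\delta_2$ |

Pairing the second and third lines reduces the comparison to two inequalities that do not involve $s$ or $m$.

**Theorem 3.** *Let $s,m\ge2$ be arbitrary.*

*(a) If $\log f$ is convex on $I$ and the hazard rate $h=f/\bar F$ is non-decreasing on $I$, then $V_\lambda$ is strictly decreasing on $[0,1]$. In particular, minimax regret has strictly lower expected cost than minimax cost.*

*(b) If $f$ is non-increasing on $I$, then $V_\lambda$ is strictly decreasing on $[0,\frac12]$.*

*Proof.* Take $0<\lambda<1$ and admissible data, and let $d=w_2-w_1=(1-\lambda)(\mu_1-\mu_2)>0$. The first line of the table contributes $-d$. The last two lines are non-positive if
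$$\delta_1\le\delta_2.\tag{2}$$
The second and third lines have non-positive sum if $A_z(w_2-\delta_1)\ge B_z(w_1-\delta_2)$. With $N(\mu,u)=(1-\rho_z)\bar F(\mu)+\rho_z\bar F(u)$, this is equivalent to
$$\frac{\int_{\mu_1}^{u_1}(c-\mu_1+d)f(c)\,dc}{N(\mu_1,u_1)}\ \ge\ \frac{\int_{\mu_2}^{u_2}(c-\mu_2-d)f(c)\,dc}{N(\mu_2,u_2)}.\tag{3}$$
Admissible data, together with $t$, have positive measure: take $\mu_2<\mu_1<u_2$ close together in $I$, and all costs in scenarios $3,\dots,s$ sufficiently near $\mu_2$. Thus (2) and (3) imply $J(\lambda)<0$, and by Lemma 2 it is enough to prove them.

(a) Let $\mu'=\mu_2+d$. Then $\mu_2<\mu'\le\mu_1$, and the intervals $(\mu',u_2)$ and $(\mu_1,u_1)$ both have length $w_1$. By log-convexity, the ratio $f(\mu_1+v)/f(\mu'+v)$ is non-decreasing for $0<v<w_1$. Hence
$$\delta_1\le u_2-M(\mu',u_2)\le\delta_2,$$
which is (2).

The left side of (3) is at least $\int_0^{w_1}vf(\mu_1+v)\,dv/N(\mu_1,u_1)$, and the right side is at most $\int_0^{w_1}vf(\mu'+v)\,dv/N(\mu',u_2)$. So it suffices that $f(\mu+v)/N(\mu,\mu+w_1)$ be non-decreasing in $\mu$. For $\rho_z=0$ and $\rho_z=1$ this ratio is, respectively,
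$$h(\mu)\,\frac{f(\mu+v)}{f(\mu)}\qquad\text{and}\qquad h(\mu+v)\exp\Big(\int_{\mu+v}^{\mu+w_1}h(c)\,dc\Big).$$
Each is a product of positive non-decreasing functions of $\mu$.

(b) Now $\lambda\le\frac12$. Write $P=F(u)-F(\mu)$. The conditional density of $C$ on $(\mu,u)$ is at most $f(\mu)/P$, so $M(\mu,u)-\mu\ge P/(2f(\mu))$. Therefore
$$\frac{\partial M}{\partial\mu}=\frac{f(\mu)\,(M-\mu)}P\ge\frac12.$$
Since $M$ also increases in $u$, we get
$$M(\mu_1,u_1)-M(\mu_2,u_2)\ge\tfrac12(\mu_1-\mu_2)\ge u_1-u_2,$$
which is (2).

In (3) the left numerator is positive and the left denominator is the smaller one, so it suffices to compare the numerators. With $\psi_i(c)=(F(u_i)-F(c))^+$, these are
$$\int_{\mu_1}^\infty\psi_1+d\,\psi_1(\mu_1)\qquad\text{and}\qquad\int_{\mu_2}^\infty\psi_2-d\,\psi_2(\mu_2).$$
Now $\psi_2\le\psi_1$, the function $\psi_2$ is convex on $[\mu_2,\infty)$, and $d\ge(\mu_1-\mu_2)/2$. Hence
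$$\int_{\mu_2}^{\mu_1}\psi_2\le\tfrac12(\mu_1-\mu_2)\big(\psi_2(\mu_2)+\psi_2(\mu_1)\big)\le d\,\big(\psi_2(\mu_2)+\psi_1(\mu_1)\big),$$
and (3) follows. ∎

Part (a) covers the uniform and exponential distributions, and every density proportional to $e^{\theta c}$ on a bounded interval. These are the maximum entropy distributions for a cost about which we know only its range, or its range and mean.

## 5. Problems with many decisions

With many decisions only the lower tail of $F$ matters, and two effects compete. A decision with an exceptionally low cost lowers the benchmark in that scenario, which penalises its rivals and is useful. But the benchmarks also fluctuate because of decisions that have no prospect of being chosen, which is harmful. For the uniform distribution the two effects have exactly the same order.

**Theorem 4.** *Suppose that $I$ has left end point $0$ and that $f(c)\sim ac^{a-1}$ as $c\downarrow0$, where $a>0$. Fix $s$ and put $\kappa=a(s-1)/((a+1)s)$. As $m\to\infty$,*
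$$V_1-V_0\sim\begin{cases}-\kappa\,\Gamma(2-\frac1s)\,\Gamma(1+\frac1a)\;m^{-1-1/a+1/s},&a<1,\\[4pt]-\frac\kappa2\,\Gamma(2-\frac1s)\;m^{-2+1/s},&a=1,\\[4pt]\frac\kappa2\,\Gamma(2-\frac1{as})\big[\Gamma(1+\frac2a)-\Gamma(1+\frac1a)^2\big]\,m^{-2/a+1/(as)},&a>1.\end{cases}$$
*Thus, for all large $m$, minimax regret is better if $a\le1$ and minimax cost is better if $a>1$.*

*Proof.* Take $\varepsilon>0$ sufficiently small in terms of $a$ and $s$, and put
$$e_m=m^{-1-1/a+1/s},\quad\ell=(\log m)^{2/a}m^{-1/a},\quad t_0=m^\varepsilon\ell,\quad t_1=m^{\varepsilon-1/(as)}.$$

We first discard part of the expectation in (1). The event $\max_i\mu_i>\ell$ has probability at most $s\bar F(\ell)^{m-1}$. A change at level $t>t_1$ requires every decision to have a cost above $t_1$, which has probability $(1-F(t_1)^s)^m$. Both probabilities decay faster than any power of $m$, so by Cauchy–Schwarz these cases contribute $o(e_m)$. If $t<t_0$ and all $\mu_i\le\ell$, then all $2s$ costs of decisions 1 and 2 are below $2t_0$. This contributes $O(m^2t_0^{2as+1})$, which is $o(e_m)$ because $2-2s<-1+1/s$.

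From now on $t_0\le t\le t_1$ and all $\mu_i\le\ell$. The estimates are uniform over this region, over $\lambda$, and over admissible data. Put $\theta=\ell/t+(\ell/t)^a$, and define $q_i$ as above for every $i\in S$. Then $\theta\to0$, $F(t)\to0$, $mF(t)\to\infty$, and
$$q_i=F(t)(1+O(\theta)),\qquad f(u_1)f(u_2)\sim a^2t^{2a-2}.$$

Next we show that
$$\mathbb P(\mathcal E\mid\mu_1,\dots,\mu_s)\sim t^{a(2s-2)}e^{-mF(t)^s}.\tag{4}$$
Given the minima and their holders, different decisions are independent. There are three factors to consider.

- The $m-O(1)$ decisions $z\ge3$ holding no minimum contribute $(1-\prod_iq_i)^{m-O(1)}\sim e^{-mF(t)^s}$. Here we use $mF(t)^{2s}\to0$ and $\theta mF(t)^s\to0$. The latter is clear for $t\le m^{-1/(as)}$. For larger $t$ we have $mF(t)^s=O(m^{as\varepsilon})$, while $\theta$ is bounded by a negative power of $m$ not depending on $\varepsilon$.
- The decisions $z\ge3$ holding a minimum contribute $1-o(1)$, unless one of them holds all $s$ minima. That exception has probability $O(1/m)$.
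- Decisions 1 and 2 contribute $(1+o(1))F(t)^{2s-2}$ if they hold no minimum. Each minimum they hold removes one factor $F(t)$, but has probability $O(1/m)=o(F(t))$.

This proves (4).

We now estimate the conditional mean $\Theta$ of $\Delta_1-\Delta_2$ given $\mathcal E$ and the data. As $u\downarrow0$ we have $M(0,u)\sim au/(a+1)$, and
$$\frac{\partial M(0,u)}{\partial u}=\frac{f(u)\,(u-M(0,u))}{F(u)}\to\frac a{a+1}.$$
Also
$$M(\mu_i,u_i)-M(0,u_i)=\frac{F(\mu_i)\,\big(M(0,u_i)-M(0,\mu_i)\big)}{F(u_i)-F(\mu_i)}\sim\frac a{a+1}\,t^{1-a}\mu_i^a.$$
These estimates determine $\delta_1-\delta_2$. They also show that the numbers $y_i=w_i-\delta_i\in[0,t]$ satisfy $y_1-y_2=O(\theta t)$.

In the table, $A_z\sim B_z\sim F(t)$ and $A_z-B_z=O(\theta F(t))$, and the total weight is asymptotic to $(mF(t))^2$. Hence
$$\Theta-(\delta_1-\delta_2)=\frac{y_1-y_2+\sum_z(B_zy_1-A_zy_2)}{(1+o(1))\,(mF(t))^2}=o(t^{1-a}/m).$$
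Combining these estimates,
$$(a+1)\Theta=(1+o(1))\lambda(\mu_1-\mu_2)-at^{1-a}(\mu_1^a-\mu_2^a)+o\big(t^{1-a}(\mu_1^a+1/m)\big).\tag{5}$$

It remains to integrate. By Lemma 2 and (4), up to an error $o(e_m)$, the difference $V_1-V_0$ equals
$$(s-1)m^2a^2\int_0^1\!\int_{t_0}^{t_1}t^{2as-2}e^{-mF(t)^s}\,\mathbb E\big[(1+o(1))(\mu_1-\mu_2)^+\Theta\big]\,dt\,d\lambda,$$
where $\Theta$ is given by (5) and the expectation is over the minima, restricted to $\max_i\mu_i\le\ell$.

The variables $m\mu_i^a$ converge in distribution to independent standard exponentials, and on this event they have uniformly exponential tails. So, with $Y$ standard exponential,
$$\mathbb E\big[((\mu_1-\mu_2)^+)^2\big]\sim m^{-2/a}\operatorname{Var}(Y^{1/a}),$$
$$\mathbb E\big[(\mu_1-\mu_2)^+(\mu_1^a-\mu_2^a)\big]\sim m^{-1-1/a}\operatorname{Cov}(Y^{1/a},Y).$$
The variance is $\Gamma(1+2/a)-\Gamma(1+1/a)^2$ and the covariance is $\Gamma(1+1/a)/a$. Moreover, for $p>0$,
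$$\int_{t_0}^{t_1}t^{p-1}e^{-mF(t)^s}\,dt\sim\frac{\Gamma(p/(as))}{as}\,m^{-p/(as)}.$$

Taking $p=2as-a$, the second term of (5) contributes $-(\kappa+o(1))\Gamma(2-1/s)\Gamma(1+1/a)\,e_m$, and the last term contributes $o(e_m)$. If $a<1$ the first term is absorbed into the last, since $\mu_1=o(t^{1-a}\mu_1^a)$. If $a\ge1$, taking $p=2as-1$ shows that the first term contributes the expression stated for $a>1$. This dominates $e_m$ when $a>1$, and cancels half of the second term when $a=1$. ∎

After a shift and a change of scale, the theorem applies to any density asymptotic to a multiple of a power at its lowest point. For gamma, Weibull and beta costs, $a$ is the (first) shape parameter. A triangular distribution with an interior mode has $a=2$, and so favours minimax cost.

## 6. Problems with many scenarios

The differences in Theorem 4 are small. With many scenarios, the rules can differ by a constant factor in their *saving* $\bar c-V(r)$ over a decision chosen at random. This limit also separates the usual regret from mean and median regret.

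**Theorem 5.** *Let $f(c)$ be proportional to $\exp(-|c|^\beta)$, where $\beta>1$. Fix $m$ and let $s\to\infty$.*

*(a) The saving of minimax cost is asymptotic to $\big(\sum_{k=2}^m1/k\big)(\log s)^{1/\beta}/s$. The ratio of the saving of minimax regret to that of minimax cost tends to $2^{-1/\beta}m/(m-1)$.*

*(b) Suppose that $\beta=2$, so that the costs are normal. If the benchmark is the $j$th smallest cost, with $1\le j\le m-1$, the corresponding ratio tends to*
$$\kappa_j=\frac m{m-1}\sqrt{\frac j{j+1}},$$
*which exceeds one exactly when $j\ge\lfloor m/2\rfloor$. The limit is $\kappa_{m-1}$ for mean regret, and $\kappa_{\lfloor m/2\rfloor+1}$ for median regret with $m\ge3$.*

*Proof.* Let $\|\cdot\|$ be the $\ell_\beta$ norm on $\mathbb R^m$. For a vector $c$ with ordered entries $c_{(1)}\le\dots\le c_{(m)}$, put
$$\tau(c)=c_{(m)}-r(c),\qquad\tau'(c)=c_{(m-1)}-r(c),\qquad\gamma(c)=c_{(m)}-\frac1{m-1}\sum_{l<m}c_{(l)}.$$
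These functions are continuous and positively homogeneous. For each benchmark in the statement, $\tau$ attains its maximum $\sigma>0$ on the unit ball only at the permutations of one vector $v$, which has a unique largest entry:

- For $r=0$ we have $v=(0,\dots,0,1)$ and $\gamma(v)=1$.
- For the minimum, Hölder's inequality gives $v=2^{-1/\beta}(-1,0,\dots,0,1)$ and $\gamma(v)=2^{-1/\beta}m/(m-1)$.
- For $\beta=2$ and $r=c_{(j)}$, we have
$$\tau(c)\le c_{(m)}-\frac1j\sum_{l\le j}c_{(l)}\le\sqrt{1+1/j}\;\|c\|.$$
Equality holds throughout exactly when the ordered vector is a non-negative multiple of $(-1/j,\dots,-1/j,0,\dots,0,1)$, with $j$ negative entries. Thus $\gamma(v)=\kappa_j$. The same argument applies to the median with $j=\lfloor m/2\rfloor+1$. For the mean, $\tau=(1-1/m)\gamma$, which has the same maximisers as the case $j=m-1$.

Since $\tau'\le\tau$ and $\tau'(v)<\tau(v)$, the maximum of $\tau'$ on the unit ball is some $\sigma'<\sigma$.

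Put $L=(\log s)^{1/\beta}$, and let $C_i$ be the cost vector of scenario $i$. The variable $\|C_i\|^\beta$ has a gamma distribution with unit rate. By the union bound, $\max_i\|C_i\|/L$ is at most $1+o(1)$ in probability and has bounded second moment.

Fix $0<\varepsilon<1$ and a permutation $v'$ of $v$. The probability that $C_i$ lies within distance one of $(1-\varepsilon)Lv'$ is $s^{-(1-\varepsilon)^\beta+o(1)}$, so with probability tending to one some scenario does so. Hence every decision has largest score at least $(\sigma-o(1))L$ in probability.

Let $i_k$ be the scenario responsible for the removal from $D_k$. By the last two paragraphs and compactness, $C_{i_k}/L$ approaches the set of permutations of $v$. Thus $\gamma(C_{i_k})/L\to\gamma(v)$ in probability.

Let $\mathcal G$ be the event that every decision has a score exceeding $\max_i\tau'(C_i)$. Since $\sigma'<\sigma$, we have $\mathbb P(\mathcal G)\to1$. Condition on the ordered costs and the holder of the largest cost in each scenario. This determines whether $\mathcal G$ occurs and, on $\mathcal G$, it determines every $D_k$ and $i_k$. The other $m-1$ costs in each scenario are still in uniformly random order, so
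$$\mathbb E[G(D_k)\mathbf 1_{\mathcal G}]=\mathbb E[\gamma(C_{i_k})\mathbf 1_{\mathcal G}].$$
Both $|G(D_k)|$ and $|\gamma(C_{i_k})|$ are at most $2\max_i\|C_i\|$. By uniform integrability, $\mathbb EG(D_k)\sim\gamma(v)L$, and Lemma 1 gives all the stated limits.

Finally, $\kappa_j>1$ is equivalent to $j>(m-1)^2/(2m-1)$, which for integer $j$ means $j\ge\lfloor m/2\rfloor$. ∎

**Example 2.** With normal costs the limiting savings, relative to minimax cost, are as follows.

| | $m=3$ | $m=4$ | $m=5$ | $m=10$ |
|---|---|---|---|---|
| Minimax regret | 1.06 | 0.94 | 0.88 | 0.79 |
| Minimax median regret | 1.22 | 1.15 | 1.08 | 1.03 |
| Minimax mean regret | 1.22 | 1.15 | 1.12 | 1.05 |

The limit is governed by $\log s$, so these figures should not be read as estimates for a handful of scenarios.

Taking $\beta=3/2$ in part (a) gives a ratio below one for every $m\ge3$. Together with the remark after Lemma 1, this shows that $m=2$ is the only number of decisions for which minimax regret is at least as good as minimax cost for all distributions and all $s$.

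## 7. Conclusions

The advantage of minimax regret seen in a small uniform experiment holds at every problem size, and it extends to exponential costs. It is nevertheless not a general property of the rule. The best cost in a scenario is a useful benchmark when costs crowd against a lower limit. When very low costs are rare, the benchmark is set by outliers, and regret can do worse than no adjustment at all.

The analysis suggests two remedies. One is to subtract only part of the best cost: a small part always helps when the density is bounded, and any part up to one half helps when it is non-increasing. The other is to use a more central benchmark. Median regret was proposed to limit gaming, and with normal costs and many scenarios it also recovers the advantage that the usual regret loses.

All these results assume independent and identically distributed costs, which real planning tables will not have. Within this model we have not determined whether minimax regret is better at every size for gamma costs with shape below one, or whether mean regret is better at every size for normal costs.

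## References

Anderson, E., S. Zachary. 2022. Minimax decision rules for planning under uncertainty. arXiv:2203.01420. A later version, subtitled *Drawbacks and remedies*, appeared in the *European Journal of Operational Research* (2023).

Galeazzi, P., M. Franke. 2017. Smart representations: rationality and evolution in a richer environment. *Philosophy of Science* 84, 544–573.

Galeazzi, P., A. Galeazzi. 2021. The ecological rationality of decision criteria. *Synthese*. doi:10.1007/s11229-020-02785-y.

Lan, Y. 2021. Adjustable regret for continuous control of conservatism and competitive ratio analysis. Preprint.

Milnor, J. 1954. Games against nature. In R. M. Thrall, C. H. Coombs, R. L. Davis, eds., *Decision Processes*. Wiley, 49–59.

Savage, L. J. 1951. The theory of statistical decision. *Journal of the American Statistical Association* 46, 55–67.

Stoye, J. 2011. Axioms for minimax regret choice correspondences. *Journal of Economic Theory* 146, 2226–2251.

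Thorngate, W. 1980. Efficient decision heuristics. *Behavioral Science* 25, 219–225.

Wald, A. 1950. *Statistical Decision Functions*. Wiley.
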